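# Decentralized Opacity Verification With a SETH-Optimal Threshold Exponent for Every Fixed Observation Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study opacity verification for a discrete event system whose observation sites report their recorded sequences to a coordinator as soon as some site $i$ has recorded $\kappa_i$ events. For a system with $n$ states, the method of Sun, Hadjicostis, and Li costs $2^n$ times the number of possible reports, which is in general exponential in the thresholds $\kappa_i$. We determine how much of this cost is needed when the sets of events seen by the sites are fixed. Call two events independent if no site sees both. If independence is transitive, initial-state opacity and current-state-at-synchronization opacity can be verified in time $O(n^22^n\prod_i\kappa_i^2)$. For an arbitrary architecture and thresholds $tr$, where $r$ is a fixed positive integer vector, we define a combinatorial exponent $H(r)$. For every $\zeta>0$, both properties can be verified in time $2^{O(n)}2^{(H(r)+\zeta)t}$, where the hidden constant depends on $\zeta$. Under the Strong Exponential Time Hypothesis (SETH), no algorithm with a $2^{O(n)}$ dependence on the system has a threshold exponent below $H(r)$. For the three-site example of Sun, Hadjicostis, and Li with a common threshold $t$, the dependence on $t$ drops from $8^t$ to $(4+\zeta)^t$.

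## I. Introduction

Networked systems are often monitored by several sensors that store their readings and transmit them in batches. Batching saves communication, but it hides the relative order of events recorded at different places. When the plant is modeled as a discrete event system (DES), this loss of order affects both the state estimates of a coordinator and what an eavesdropper can learn. Opacity is the requirement that the eavesdropper never becomes certain of a secret.

State estimation from such partially ordered observations was introduced in [1] and developed in [2], [3]. Sun, Hadjicostis, and Li [4] study verification under the resulting decentralized observation-based (DO-based) protocol. Site $i$ observes an event set $E_i$ and triggers a synchronization once it holds $\kappa_i$ events. They collect all possible reports in a Complete Synchronizing Sequence (CSS) structure and, adapting the reversal method of [5], build observers driven by these reports. With this structure precomputed, Theorems 2 and 3 of [4] verify DO-based initial-state opacity (DO-ISO) and current-state-at-synchronization opacity (DO-CSSO) with complexity

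$$O(\Delta_c\,2^n),\qquad \Delta_c=\Big|\bigcup_iE_i\Big|\cdot\prod_i|E_i|^{\kappa_i-1}.\tag{1}$$

To our knowledge, (1) is the best available bound, and no lower bound in terms of the thresholds is known.

For centralized opacity, Balun, Masopust, and Osička [6], building on [7], show that an exponential dependence on $n$ is unavoidable under the Exponential Time Hypothesis (ETH). Abu Nassar and Almagor [8] compare transducers up to arbitrary permutations within rounds of fixed length. The reports of the DO-based protocol are Mazurkiewicz traces [9], [10]. Without a length bound, equivalence of regular trace languages is decidable exactly when independence is transitive [11], [12]. Li and Stutz [13] recently gave a doubly exponential upper bound for fixed transitive alphabets.

These studies do not say how the cost of verification grows with the thresholds. This paper answers that question, under SETH, for every fixed architecture. Section II recalls the model, and the contributions are as follows.

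- In Section III, we verify DO-ISO and DO-CSSO without the CSS structure. For transitive architectures, the factor $\Delta_c$ in (1) is replaced by a polynomial (Theorem 1). For every architecture and thresholds $tr$, we obtain time $2^{O(n)}2^{(H(r)+\zeta)t}$ for each fixed $\zeta>0$ (Theorem 2). The exponent $H(r)$ never exceeds that of $\Delta_c$, and it can be smaller than the exponent of the true number of reports.
- In Section IV, we prove that, under SETH, no smaller exponent is possible for algorithms with a $2^{O(n)}$ dependence on the system (Theorem 3). Under ETH, such algorithms can be polynomial in the thresholds only if independence is transitive.

Three ideas are borrowed. The decomposition behind Theorem 1 is the one used for transitive alphabets in [11]. The use of a commuting event as a counter goes back to Ibarra [14]. As in [6], [7], our reduction lets the non-secret part of the system generate the encodings of non-solutions. The main new steps are the factorization into segments (Lemmas 2 and 3) and a reduction that attains the same exponent with a number of states that is an arbitrarily small fraction of the threshold (Section IV).

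## II. Preliminaries

### A. System Model

A DES is a nondeterministic finite automaton (NFA) $G=(X,E,\delta,X_0)$ with $n=|X|$. The strings generated from a state $x$ form $L(G,x)$, and $L(G)=\bigcup_{x\in X_0}L(G,x)$. The empty string is $\epsilon$.

An *architecture* is a list of nonempty sets $E_1,\dots,E_m\subseteq E$, one for each observation site, with natural projections $P_i$. Put $E_{\mathcal I}=\bigcup_iE_i$ and $k=|E_{\mathcal I}|$. The other events are unobservable and may be merged into one event. The unobservable reach of $q\subseteq X$ is $\operatorname{UR}(q)$.

Throughout, the architecture is fixed, and all constants may depend on it. Inequalities between vectors, including strict ones, hold in every coordinate. The sum of the coordinates of a vector $v$ is $|v|$.

### B. The DO-Based Protocol and Opacity

For $s\in E^*$, let

$$\pi(s)=(P_1(s),\dots,P_m(s)),\qquad \ell(s)=(|P_1(s)|,\dots,|P_m(s)|).$$

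We write $s\equiv s'$ if $\pi(s)=\pi(s')$. Let $\kappa=(\kappa_1,\dots,\kappa_m)$ be a vector of positive integer thresholds. Call $s$ *noncritical* if $\ell(s)<\kappa$.

A *round* is a string that is not noncritical but whose proper prefixes are. Every string factors uniquely as $s=s_1\cdots s_js_{j+1}$, where $s_1,\dots,s_j$ are rounds and $s_{j+1}$ is noncritical. A synchronization follows each round. The coordinator therefore receives the sequence of reports

$$P_\Upsilon(s)=(\pi(s_1),\dots,\pi(s_j)),$$

called the *DO-projection* of $s$. The reports are the CSI-states of [4]. With $\tilde s=s_1\cdots s_j$, the current- and initial-state estimates after a sequence of reports $\iota$ are

$$\mathcal E^c(\iota)=\bigcup_{s\in L(G):\,P_\Upsilon(s)=\iota}\operatorname{UR}(\delta(X_0,\tilde s)),$$

$$\mathcal E^i(\iota)=\{x\in X_0\mid \exists s\in L(G,x):P_\Upsilon(s)=\iota\}.$$

In terms of these estimates, the two notions of [4] read as follows.

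**Definition 1.** System $G$ is *DO-ISO* with respect to $X_S\subseteq X_0$ if no nonempty $\mathcal E^i(\iota)$ is contained in $X_S$. It is *DO-CSSO* with respect to $X_S\subseteq X$ if no nonempty $\mathcal E^c(\iota)$ is contained in $X_S$.

### C. Reports as Traces

Events $\sigma,\sigma'\in E_{\mathcal I}$ are *independent*, written $\sigma\perp\sigma'$, if no site observes both. A *component* is a connected component of the graph $(E_{\mathcal I},\perp)$. The *link* of an event $c$ is $\operatorname{lk}(c)=\{\sigma\mid\sigma\perp c\}$. It is contained in the component of $c$. The architecture is *transitive* if $\sigma\perp c\perp\sigma'$ and $\sigma\ne\sigma'$ imply $\sigma\perp\sigma'$, that is, if every component is a clique.

The tuples $\pi(s)$ are called *traces*, and they form a monoid under coordinatewise concatenation. We identify an event with its trace and apply $\ell$ and "noncritical" to traces. For $A\subseteq E_{\mathcal I}$, put $\mathbb M(A)=\pi(A^*)$. We use three facts. The first two are the projection lemma and Levi's lemma [9], [10], and the third is immediate coordinatewise.

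- **(T1)** Two strings over $E_{\mathcal I}$ are equivalent if and only if one is obtained from the other by swaps of adjacent independent events.
- **(T2)** If $\alpha\gamma=\alpha'\gamma'$, then there are traces $\alpha_0,\mu,\nu,\gamma_1$ with $\alpha=\alpha_0\mu$, $\gamma=\nu\gamma_1$, $\alpha'=\alpha_0\nu$, $\gamma'=\mu\gamma_1$, and $\mu\perp\nu$. Here $\mu\perp\nu$ means that each event of $\mu$ is independent of each event of $\nu$.
- **(T3)** If $\alpha\gamma=\alpha'\gamma'$ and $\ell(\alpha)=\ell(\alpha')$, then $\alpha=\alpha'$ and $\gamma=\gamma'$.

By (T1), the length $|\tau|$ of a trace, the number of occurrences of an event, the erasure of an event, and reversal are well defined. Let

$$R(\tau)=\{(x,x')\mid\exists s\in E^*:\pi(s)=\tau,\ x'\in\delta(x,s)\}.$$

Relations are composed from left to right. The image of a set $q$ is $qR$, and its preimage is $Rq$. We have $R(\alpha)R(\gamma)\subseteq R(\alpha\gamma)$ and, for nonempty $\tau$,

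$$R(\tau)=\bigcup_{\tau=\tau'\sigma}R(\tau')R(\sigma).\tag{2}$$

By (T3), a prefix of $\tau$ is determined by its length vector. Hence (2) computes $R(\tau)$ in time polynomial in $n$ and $|\tau|$, as in [1], [2].

Define two directed graphs on $2^X$. For every noncritical trace $\tau$ and event $\sigma$ with $\ell(\tau\sigma)\not<\kappa$, graph $\mathcal F$ has the edges $q\to qR(\tau)R(\sigma)$, and graph $\mathcal B$ has the edges $q\to R(\tau)R(\sigma)q$. They are unlabeled versions of the DO-observer and the synchronization-reversed observer of [4].

**Proposition 1** (cf. [4])**.** The nonempty current-state estimates are the nonempty sets reachable in $\mathcal F$ from $\operatorname{UR}(X_0)$. The nonempty initial-state estimates are the nonempty sets $q\cap X_0$ with $q$ reachable in $\mathcal B$ from $X$.

*Proof.* The last event $\sigma$ of a round is the last symbol recorded by any site that reaches its threshold. It is therefore determined by the report. Thus each report is uniquely of the form $\tau\sigma$ with $\tau$ noncritical, and its rounds are exactly the strings $s\sigma$ with $\pi(s)=\tau$. These rounds, followed by unobservable events, induce the relation $R(\tau)R(\sigma)$. Composing over successive rounds proves both claims. ∎

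## III. Opacity Verification Without the CSS Structure

In this section, we search $\mathcal F$ and $\mathcal B$ without listing all reports. We first cut traces between components and then show how to cut them inside a component.

### A. Decomposition Along Components

**Lemma 1.** Let $u=u_1\cdots u_p$, where each $u_j$ is a nonempty string over one component and consecutive factors belong to different components. The strings over $E_{\mathcal I}$ equivalent to $u$ are exactly the strings $u_1'\cdots u_p'$ over $E_{\mathcal I}$ with $u_j'\equiv u_j$. Consequently, $R(\pi(u))=R(\pi(u_1))\cdots R(\pi(u_p))$.

*Proof.* Events of different components are not independent, so every swap in (T1) takes place inside one factor. ∎

Put $\Pi=\prod_i\kappa_i$. Let $\Theta$ be the number of noncritical traces that lie in $\mathbb M(D)$ for some component $D$.

**Theorem 1.** For every fixed architecture, DO-ISO and DO-CSSO can be verified in time $O(n^2\,\Pi\,\Theta\,2^n)$. If the architecture is transitive, this is $O(n^2\Pi^22^n)$.

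*Proof.* Using (2), precompute $R(\theta)$ for the $\Theta$ traces just described. Form a graph whose nodes are the sets $q\subseteq X$ and the triples $(q,v,D)$, where $0\le v<\kappa$ and $D$ is a component or a dummy symbol $*$. In the edges below, $D'\neq D$ is a component, $\theta\in\mathbb M(D')$ is nonempty, and $\sigma$ satisfies $v+\ell(\sigma)\not<\kappa$. An edge is present only if its target is a node.

For DO-CSSO, the edges are

$$q\to(q,0,*),\qquad (q,v,D)\to(qR(\theta),v+\ell(\theta),D'),\qquad (q,v,D)\to qR(\sigma).$$

For DO-ISO, they are

$$q\to(R(\sigma)q,v,*),\qquad (q,v,D)\to(R(\theta)q,v-\ell(\theta),D'),\qquad (q,0,D)\to q.$$

By Lemma 1, there is a path from $q$ to $q'$ whose inner nodes are triples exactly when $q\to q'$ is an edge of $\mathcal F$ or $\mathcal B$, respectively. By Proposition 1, one graph search decides opacity. There are $O(\Pi2^n)$ nodes, each has $O(\Theta)$ edges, and each edge costs $O(n^2)$. The precomputation fits within this bound.

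In a transitive architecture, each site observes at most one event of a component $D$. A trace in $\mathbb M(D)$ is then determined by its length vector, so $\Theta\le k\Pi$. ∎

**Example 1.** Take four sites and six events, one observed by each pair of sites. The graph of $\perp$ is a perfect matching, so the architecture is transitive. For a common threshold $t$, we have $\Delta_c=6\cdot81^{t-1}$, whereas the bound of Theorem 1 is polynomial in $t$.

### B. The Threshold Exponent

Theorem 1 gains nothing when there is only one component. The following quantity counts only traces that commute with a common event.

**Definition 2.** For a component $D$, let $\Lambda_D(\kappa)$ be the number of tuples $(\theta_c)_{c\in D}$ such that

$$\theta_c\in\mathbb M(\operatorname{lk}(c))\ \text{ for all }c\in D,\qquad\sum_{c\in D}\ell(\theta_c)<\kappa.$$

Put $\Lambda(\kappa)=\max_D\Lambda_D(\kappa)$. For a vector $r$ of positive integers, the *threshold exponent* is

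$$H(r)=\limsup_{t\to\infty}\frac1t\log_2\Lambda(tr).$$

The exponent of $\Delta_c$ along the thresholds $tr$ is $\sum_ir_i\log_2|E_i|$. The two exponents compare as follows.

**Proposition 2.**

1. $H(r)\le\sum_ir_i\log_2|E_i|$, with equality if $m\ge2$ and the sets $E_i$ are pairwise disjoint.
2. $H(r)=0$ if the architecture is transitive, and $H(r)\ge1$ otherwise.

*Proof.* 1) By (T3), a tuple is determined by the length vectors of its entries and by their product in a fixed order. There are polynomially many choices of length vectors and at most $\prod_i\kappa_i|E_i|^{\kappa_i-1}$ noncritical products. This proves the inequality. In the disjoint case, take $c\in E_1$ and $c'\in E_2$. Then $\theta_{c'}$ can carry any record of site 1, while $\theta_c$ carries any records of the other sites.

2) In a transitive architecture, each $\theta_c$ is determined by its length vector, so $\Lambda$ is polynomially bounded. Otherwise, some link contains two distinct events with a common site. The $2^{t-1}$ strings of length $t-1$ over these events are noncritical and pairwise inequivalent. ∎

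**Example 2.** The running example of [4] has $E_1=\{\alpha_{12},\beta_{13}\}$, $E_2=\{\alpha_{12},\gamma_2\}$, and $E_3=\{\beta_{13},\gamma_3\}$. The graph of $\perp$ is the path $\alpha_{12},\gamma_3,\gamma_2,\beta_{13}$. We have $\operatorname{lk}(\gamma_3)=E_2$ and $\operatorname{lk}(\gamma_2)=E_3$, and the other two links are singletons. Hence $\Lambda(t,t,t)\le t^24^t$.

For $t=2p+1$, take strings over $E_2$ and $E_3$ that contain each of their two events $p$ times. They show that $\Lambda(t,t,t)\ge\binom{2p}{p}^2$. Thus $H(1,1,1)=2$.

On the other hand, any three such balanced strings over $E_1,E_2,E_3$ form a noncritical trace: insert the events $\gamma_2$ and $\gamma_3$ into the first string. Appending $\alpha_{12}$ gives $\binom{2p}{p}^3=8^{t-o(t)}$ different reports. All of them appear in the feasible CSS structure of the one-state system that enables every event.

### C. Segments and Signatures

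Fix an integer $W\ge2$.

**Definition 3.** A trace is *guarded* if none of its prefixes of length $W$ belongs to a set $\mathbb M(\operatorname{lk}(c))$. In particular, the empty trace is guarded. A *segment* is a trace $\sigma\beta_1\cdots\beta_j$, with $j\ge0$ and $\sigma\in E_{\mathcal I}$, such that

- $\beta_i\in\mathbb M(\operatorname{lk}(c_i))$ for events $c_1,\dots,c_j$ of one component, and
- $|\beta_i|\in\{W-1,W\}$ for all $i$.

We show that every trace splits into segments, that there are few segments, and that little information crosses a cut in front of a guarded trace.

**Lemma 2.** Every trace is a product $\tau_1\cdots\tau_p$ of segments such that $\tau_{j+1}\cdots\tau_p$ is guarded for $1\le j\le p$.

*Proof.* By induction on length, it suffices to write a nonempty trace as a segment followed by a guarded trace. Write it as $\sigma\gamma_0$. If $\gamma_0$ is guarded, we are done.

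Otherwise, $\gamma_0$ has a prefix of length $W$ over the link of an event in some component $D$. Remove such prefixes, always for events of this same $D$, for as long as possible. This gives $\gamma_0=\beta_1\cdots\beta_j\gamma$ with $j\ge1$. If $\gamma$ is guarded, we are again done.

If not, then $\gamma$ has a nonempty prefix over a component $D'\ne D$. Write $\beta_j=\beta'\sigma'$, where $\sigma'\in D$. By Lemma 1, every string over $E_{\mathcal I}$ representing $\sigma'\gamma$ starts with $\sigma'$ followed by an event of $D'$. Every prefix of $\sigma'\gamma$ of length $W$ therefore meets two components, so $\sigma'\gamma$ is guarded. The trace $\sigma\beta_1\cdots\beta_{j-1}\beta'$ is the required segment. ∎

**Lemma 3.** The set $\mathcal S$ of noncritical segments satisfies

$$|\mathcal S|\le k\,(|\kappa|+1)\,\big(k(W+1)^m\big)^{|\kappa|/(W-1)}\,\Lambda(\kappa).$$

It can be listed in time $|\mathcal S|$ times a polynomial in $|\kappa|$.

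*Proof.* A noncritical trace has length less than $|\kappa|$, so $j\le|\kappa|/(W-1)$ in Definition 3. Record $\sigma$, $j$, and the pairs $(c_i,\ell(\beta_i))$. Each pair has at most $k(W+1)^m$ values.

If $j\ge1$, let $D$ be the component of $c_1$. For $c\in D$, let $\theta_c$ be the product, in order, of the $\beta_i$ with $c_i=c$. This tuple is one of those counted by $\Lambda_D(\kappa)$. By (T3), the tuple and the recorded data determine every $\beta_i$. This proves the bound.

To list $\mathcal S$, start from single events and, for each component separately, repeatedly append one of the constantly many admissible factors. Discard duplicates and traces that are not noncritical. ∎

**Definition 4.** Fix $q\subseteq X$. The *signature* of a trace $\alpha$ is the pair $(\ell(\alpha),U(\alpha))$, where

$$U(\alpha)=\{(\mu,\nu,x)\mid |\mu|=|\nu|<W,\ \exists\alpha_0:\alpha=\alpha_0\mu,\ x\in qR(\alpha_0\nu)\}.$$

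A triple describes an execution that has postponed the suffix $\mu$ of $\alpha$, has executed $\nu$ instead, and has reached $x$.

**Lemma 4.** If $\alpha$ and $\alpha'$ have the same signature and $\gamma$ is guarded, then $qR(\alpha\gamma)=qR(\alpha'\gamma)$.

*Proof.* It suffices to show that

$$qR(\alpha\gamma)=\bigcup\big\{\{x\}R(\mu\gamma_1)\ \big|\ (\mu,\nu,x)\in U(\alpha),\ \gamma=\nu\gamma_1,\ \mu\perp\nu\big\}.$$

($\supseteq$) If $\mu\perp\nu$, then $\alpha_0\nu\cdot\mu\gamma_1=\alpha_0\mu\cdot\nu\gamma_1=\alpha\gamma$.

($\subseteq$) Take an execution from $q$ with trace $\alpha\gamma$. Cut it after $|\alpha|$ observable events, at a state $x$. By (T2), the two parts have traces $\alpha_0\nu$ and $\mu\gamma_1$, where $\alpha=\alpha_0\mu$, $\gamma=\nu\gamma_1$, and $\mu\perp\nu$. The position of the cut gives $|\mu|=|\nu|$.

Suppose this length is at least $W$. Then $\mu$ contains an event $c$, and $\nu\in\mathbb M(\operatorname{lk}(c))$. This is impossible because $\gamma$ is guarded. Hence $(\mu,\nu,x)\in U(\alpha)$. ∎

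The following procedure keeps one trace per signature.

> **Algorithm 1.** Input: $G$, $\kappa$, and $q\subseteq X$.
>
> 1. Let the list $\mathcal L$ contain only the empty trace.
> 2. While $\mathcal L$ has an unexamined member $\alpha$, examine it as follows. For each $\beta\in\mathcal S$ with $\ell(\alpha\beta)<\kappa$, add $\alpha\beta$ to $\mathcal L$ unless some member has the same signature.
> 3. Return $\mathcal T(q)=\{(\ell(\alpha),qR(\alpha))\mid\alpha\in\mathcal L\}$.

**Proposition 3.** $\mathcal T(q)=\{(\ell(\tau),qR(\tau))\mid\tau\text{ is a noncritical trace}\}$.

*Proof.* Every member of $\mathcal L$ is noncritical, which gives one inclusion. Conversely, factor a noncritical trace $\tau=\tau_1\cdots\tau_p$ as in Lemma 2, and put $\gamma_j=\tau_{j+1}\cdots\tau_p$. We show by induction that for each $j$ there is $\alpha_j\in\mathcal L$ with

$$\ell(\alpha_j\gamma_j)=\ell(\tau),\qquad qR(\alpha_j\gamma_j)=qR(\tau).$$

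For $j=0$, take the empty trace. Given $\alpha_j$, the trace $\alpha_j\tau_{j+1}$ is noncritical and is considered in Step 2. So $\mathcal L$ contains a trace $\alpha_{j+1}$ with the same signature. Since $\gamma_{j+1}$ is guarded, Lemma 4 gives the claim for $j+1$. The case $j=p$ completes the proof. ∎

### D. Complexity Analysis

**Theorem 2.** For every fixed architecture and every $\zeta>0$, there is a constant $C$ such that DO-ISO and DO-CSSO can be verified, for all systems and thresholds, in time

$$O\big(2^{Cn+\zeta|\kappa|}\,\Lambda(\kappa)\big).$$

In particular, for fixed $r$ and $\zeta>0$ there is a constant $C'$ such that thresholds $tr$ take time $O(2^{C'n+(H(r)+\zeta)t})$.

*Proof.* Choose $W$ so that $\log_2(k(W+1)^m)\le\zeta(W-1)/2$. There are at most $Wk^{2W}$ pairs $(\mu,\nu)$ in Definition 4, so $|\mathcal L|\le\Pi\,2^{nWk^{2W}}$. By (2), a signature can be computed in time polynomial in $n$ and $|\kappa|$, and it can be looked up in a search tree within the same bound. By Lemma 3, running Algorithm 1 for all $2^n$ sets $q$ takes the stated time with $C=Wk^{2W}+2$.

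By Proposition 3, the edges of $\mathcal F$ leaving $q$ lead to the sets $q'R(\sigma)$ with $(v,q')\in\mathcal T(q)$ and $v+\ell(\sigma)\not<\kappa$.

Reversal of traces preserves length vectors. Algorithm 1 applied to $G$ with all transitions reversed therefore returns

$$\mathcal T'(q)=\{(\ell(\tau),R(\tau)q)\mid\tau\text{ is a noncritical trace}\}.$$

The edges of $\mathcal B$ leaving $q$ lead to the sets $q'$ with $(v,q')\in\mathcal T'(R(\sigma)q)$ and $v+\ell(\sigma)\not<\kappa$. Proposition 1 now decides both properties.

For the last statement, apply the first with $\zeta/(2|r|)$ in place of $\zeta$, and use $\Lambda(tr)=O(2^{(H(r)+\zeta/2)t})$. ∎

**Remark 1.** The constant $C$ grows quickly as $\zeta$ decreases. Theorem 2 thus improves on (1) when $H(r)<\sum_ir_i\log_2|E_i|$ and $t$ is at least a sufficiently large multiple of $n$. Theorem 1 keeps the factor $2^n$ for all thresholds.

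## IV. Optimality of the Threshold Exponent

Let $\mathsf s_K$ be the infimum of all $z$ such that satisfiability of $K$-CNF formulas with $N$ variables is decidable in time $O(2^{zN})$. Put $\mathsf s_\infty=\sup_K\mathsf s_K$. ETH states that $\mathsf s_3>0$, and SETH states that $\mathsf s_\infty=1$ [15].

We use the Sparsification Lemma [15], [16] in the following form. For all $K$ and $\zeta>0$, there is a constant $f$ such that every $K$-CNF formula with $N$ variables can be rewritten, in time $2^{\zeta N}N^{O(1)}$, as a disjunction of at most $2^{\zeta N}$ $K$-CNF formulas on the same variables. In each of these formulas, every variable occurs in at most $f$ clauses.

Fix an architecture and a vector $r$ with $H(r)>0$, a number $0<\eta<H(r)$, and $K\ge3$. We will write an assignment of $N$ variables into a single report for the thresholds $\lceil N/\eta\rceil r$. The system must test its clauses with far fewer than $N$ states. The missing memory is supplied by the delay between independent events.

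### A. Codes Over Links

**Lemma 5.** There exist $h\ge1$, events $c_1,\dots,c_h$ and $d_1,\dots,d_{h-1}$, positive integers $b_1,\dots,b_h$ with sum $b$, and sets $Z_j$ of nonempty strings over $\operatorname{lk}(c_j)$ with the following properties.

1. For $j<h$, we have $c_j\perp c_{j+1}$ and $d_j\perp c_{j+1}$, and $c_j,d_j$ are distinct events with a common site.
2. $Z_j$ consists of $2^{b_j}+K+2$ pairwise inequivalent strings with a common length vector $v_j$.
3. $\sum_jv_j<(b/\eta)\,r$.

*Proof.* Take $\eta<\eta'<H(r)$. There are arbitrarily large $t$ for which some component $D$ has $\Lambda_D(tr)\ge2^{\eta't}$. Classify the tuples of Definition 2 by the number of occurrences of each event in each entry. There are at most $(t|r|)^{k^2}$ classes, and each class is a Cartesian product. A largest class $\prod_{c\in D}Y_c$ satisfies

$$\sum_{c\in D}\log_2|Y_c|\ge\eta't-k^2\log_2(t|r|).\tag{3}$$

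For large $t$, the right side is positive. Then $D$ is not a clique, since otherwise every $Y_c$ would be a singleton.

*Choice of the events.* Put $\operatorname{st}(c)=\operatorname{lk}(c)\cup\{c\}$. For each inclusion-maximal set among the $\operatorname{st}(c)$, $c\in D$, choose one event having this set, and call it a *pivot*. Assign to each $c\in D$ a pivot $c^*$ with $\operatorname{st}(c)\subseteq\operatorname{st}(c^*)$. A pivot is necessarily assigned to itself.

If $c\perp d$, then $c\in\operatorname{st}(d^*)$, and hence $d^*\in\operatorname{st}(c)\subseteq\operatorname{st}(c^*)$. So $c^*$ and $d^*$ are equal or independent, and the pivots induce a connected graph. Let $c_1,\dots,c_h$, with $h\le2k$, be a walk in this graph that visits every pivot.

The sets $\operatorname{st}(c_j)$ and $\operatorname{st}(c_{j+1})$ are incomparable, so we may choose $d_j\in\operatorname{st}(c_{j+1})\setminus\operatorname{st}(c_j)$. Since $c_{j+1}\in\operatorname{st}(c_j)$, we have $d_j\ne c_{j+1}$. Property 1 follows.

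The link of every pivot $c$ contains two distinct events with a common site. If $c$ is the only pivot, this holds because $\operatorname{st}(c)=D$ is not a clique. Otherwise, take a pivot $c'\perp c$ and an event of $\operatorname{st}(c)\setminus\operatorname{st}(c')$.

*Choice of the codes.* Erase $c^*$ from the traces in $Y_c$. This map is injective, because $c^*$ commutes with all their other events and occurs equally often in all of them. The image $Y_c'$ lies in $\mathbb M(\operatorname{lk}(c^*))$, and its members have a common length vector.

Assign each $c\in D$ to one index $j$ with $c_j=c^*$. Let $Z_j^0$ be the product, in a fixed order, of the sets $Y_c'$ assigned to $j$. An empty product consists of the empty trace. By (T3), $\prod_j|Z_j^0|=\prod_c|Y_c|$. Put $b_j=\lfloor\log_2|Z_j^0|\rfloor+1$.

Choose distinct $\sigma,\sigma'\in\operatorname{lk}(c_j)$ with a common site. Prefix the members of $Z_j^0$ with the tags $\sigma^i\sigma'\sigma^{K+3-i}$, $0\le i\le K+3$. This yields $(K+4)|Z_j^0|\ge2^{b_j}+K+2$ distinct traces with a common length vector. Let $Z_j$ consist of representatives of $2^{b_j}+K+2$ of them. Property 2 follows.

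Finally, $\sum_jv_j\le(t+2k(K+4))\,r$, while $b$ is at least the right side of (3). Since $\eta'>\eta$, Property 3 holds when $t$ is large enough. ∎

### B. A Small Clause Verifier

Fix the objects of Lemma 5 and integers $f\ge1$ and $B>Kf$. Let $\varphi$ be a $K$-CNF formula with $N$ variables, each occurring in at most $f$ clauses. We may assume that clauses are nonempty and do not repeat a variable. Below, $O(1)$ denotes a bound that may depend on $B$, but not on $\varphi$ or $N$.

*1) Placement.* Put

$$S=\Big\lceil\frac{N}{(B-Kf)\,b}\Big\rceil.$$

Consider an array with $S$ columns and $hB$ rows, divided into $h$ *phases* of $B$ consecutive rows. A cell in phase $j$ holds $b_j$ bits. Place the variables on distinct bits so that two variables of a clause never share a row. This can be done greedily. At most $Kf$ rows are forbidden for the next variable, and the other rows contain at least $BSb-KfSb\ge N$ bits.

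*2) Labels.* Two columns are *neighbors* if they are equal or some clause has a variable in each. A column has at most $BbfK+1$ neighbors. We can therefore color the columns greedily with $O(1)$ colors so that the neighbors of any column have pairwise different colors.

The *pattern* of a clause lists, for its literals in row order, the row, the color of the column, the position in the cell, and the sign. The *label* of a column consists of its color and the set of patterns of the clauses whose first literal lies in that column. The number $J$ of labels in use is $O(1)$. Permute the columns so that equal labels are contiguous. Each row then splits into $J$ *zones*, one for each label.

*3) Tables.* Phase $j$ uses the alphabet

$$\Omega_j=\{0,1\}^{b_j}\cup\{g_0,\dots,g_{K-1},\#,\dashv\}.$$

The members of $\{0,1\}^{b_j}$ are *data letters*, and the $g_i$ are *ticks*. A *phased word* is a word $w=w_1\cdots w_h$ in which $w_j\in\Omega_j^*$ ends with its only occurrence of $\dashv$.

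Put $Q=hBJ+1$ and define the *separator*

$$g=g_0^{Q^0}g_1^{Q^1}\cdots g_{K-1}^{Q^{K-1}}.$$

A *row word* of phase $j$ lists $S$ data letters of that phase, with a separator after each zone and $\#$ at the end. A *table* is a phased word in which each $w_j$ consists of $B$ row words followed by $\dashv$. Every table encodes an assignment, and every assignment has a table. All tables contain the same number $T=O(1)$ of ticks.

*4) The verifier.* The NFA $\mathcal V$ reads phased words. Its state consists of

- the current phase,
- a list $\mathbf z$ of at most $K$ data letters,
- a register $y$ modulo $S$, identified with a column in $\{1,\dots,S\}$, and
- a mode, either *skip* or *probe*.

Initially, the phase is 1, the list is empty, and the register and mode are arbitrary. In skip mode, data letters change nothing. In probe mode, each data letter decrements $y$, and the letter on which $y$ becomes $0$ is appended to $\mathbf z$. The run dies if the list would become too long. Probing a row word thus reads the cell in column $y$ and restores the register.

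On $\#$, the register is replaced by an arbitrary neighbor if the mode is probe. In either mode, a new mode is then chosen. The letter $\dashv$ advances the phase, and ticks leave the state unchanged. The number of states is $S$ times a constant that does not depend on $B$.

A transition has *weight* 1 if it reads $g_i$ while $|\mathbf z|=i$, and weight 0 otherwise. The *outcome* of a run is $(\mathbf z,\omega)$, where $\mathbf z$ is its final list and $\omega$ is its total weight. On a table, $0\le\omega\le T$.

The cells of a clause lie in different rows and in neighboring columns, so some run probes exactly these cells. Let $\Phi$ be the set of outcomes of such runs, taken over all clauses and all contents of their cells that falsify them. This set is computable in polynomial time.

**Lemma 6.** A table has a run with outcome in $\Phi$ if and only if its assignment falsifies $\varphi$.

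*Proof.* ($\Leftarrow$) Probe the cells of a falsified clause.

($\Rightarrow$) Suppose a run on a table passes $n_i$ separators while $|\mathbf z|=i$. Then $\omega=\sum_{i<K}n_iQ^i$ with $0\le n_i<Q$, so $\omega$ determines $n_0,\dots,n_{K-1}$. The $i$th probed cell is preceded by exactly $n_0+\dots+n_{i-1}$ separators. Hence the outcome determines the number of probed cells and the row, column label, and content of each.

Now suppose that the outcome was put into $\Phi$ by a clause $\Gamma$. The first probed column has the same label as the first column of $\Gamma$. It is therefore the first column of a clause $\Gamma'$ with the same pattern as $\Gamma$. The cells of $\Gamma'$ and the probed cells agree in rows and colors.

They also agree in columns, by induction. If their $i$th columns coincide, then both next columns are neighbors of this column and have the same color, so they coincide too. The probed cells are thus the cells of $\Gamma'$. Since $\Gamma'$ and $\Gamma$ have the same bit positions and signs, the contents $\mathbf z$ falsify $\Gamma'$. ∎

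### C. Construction of the System

Storing the weight in the states of $\mathcal V$ would multiply their number by $T+1$, which exceeds the factor $B$ that we have saved. We store it instead as a number of postponed occurrences of $c_j$.

Fix bijections $\psi_j:\Omega_j\to Z_j$ and extend them to words. Let $e_j$ be the morphism that maps a tick $g_i$ to $\psi_j(g_i)c_j$ and agrees with $\psi_j$ on the other letters. For a phased word $w$, put

$$\hat w=c_1^T\,e_1(w_1)\;c_2^Td_1\,e_2(w_2)\cdots c_h^Td_{h-1}\,e_h(w_h).$$

Let $\rho$ be a run of $\mathcal V$ on a phased word $w'$. Let $\omega_j$ be its accumulated weight at the end of phase $j$, with $\omega_0=0$. Obtain $e_j(\rho)$ from $e_j(w_j')$ by changing the trailing $c_j$ of each tick of weight 1: it becomes $c_j^2$ if $j$ is odd and $\epsilon$ if $j$ is even. For integers $i_1,\dots,i_h\ge0$, consider the string

$$u=e_1(\rho)\,(c_1c_2)^{i_1}d_1\,e_2(\rho)\cdots(c_{h-1}c_h)^{i_{h-1}}d_{h-1}\,e_h(\rho)\,c_h^{i_h}.\tag{4}$$

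Put $\lambda_j(\omega)=T-\omega$ for odd $j$ and $\lambda_j(\omega)=\omega$ for even $j$. Fix an event $a\in\operatorname{lk}(c_h)$, which will trigger the synchronization.

**Lemma 7.** Let $w$ be a table, let $w'$ be a phased word, and let $p\ge1$ and $p'\ge0$. In the first two statements, $u$ is the string (4) for a run $\rho$ on $w'$.

1. If $w'=w$ and $i_j=\lambda_j(\omega_j)$ for all $j$, then $u\equiv\hat w$.
2. If a prefix of $ua^{p'}$ is equivalent to $\hat wa^p$, then $w'=w$ and $i_j=\lambda_j(\omega_j)$ for all $j$.
3. If a prefix of $\widehat{w'}a^{p'}$ is equivalent to $\hat wa^p$, then $w'=w$.

*Proof.* Suppose that $w'$ and $w$ agree in phases $1,\dots,j$. Then $\omega_j\le T$. Since $c_j$ commutes with the strings of $Z_j$, counting occurrences of $c_j$ gives

$$c_j^{\lambda_j(\omega_{j-1})}\,e_j(w_j)\equiv e_j(\rho)\,c_j^{\lambda_j(\omega_j)}.\tag{5}$$

By Property 1 of Lemma 5, for $j<h$ and $0\le i\le T$,

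$$c_j^i\,c_{j+1}^T\,d_j\equiv(c_jc_{j+1})^i\,d_j\,c_{j+1}^{T-i}.\tag{6}$$

1) We have $\lambda_1(0)=T$ and $\lambda_{j+1}=T-\lambda_j$. Applying (5) and (6) alternately, from left to right, turns $\hat w$ into $u$.

2) Let $s'$ be the suffix of $ua^{p'}$ that follows the given prefix, so that $\hat wa^ps'\equiv ua^{p'}$. Assume that the conclusions hold for all phases before $j$. Applying (5) and (6) to those phases and canceling the common prefix gives

$$c_j^{\lambda_j(\omega_{j-1})}\,e_j(w_j)\cdots\equiv e_j(\rho)\cdots,\tag{7}$$

where the dots stand for the unchanged remainders. Erasing $c_j$ from both sides yields $\psi_j(w_j)\cdots\equiv\psi_j(w_j')\cdots$. By (T3) and Property 2 of Lemma 5, the words $w_j$ and $w_j'$ agree letter by letter until one of them ends. Both end at their first $\dashv$, so $w_j'=w_j$.

Now apply (5) to (7) and cancel $e_j(\rho)$. If $j<h$, this leaves

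$$c_j^{\lambda_j(\omega_j)}c_{j+1}^Td_j\cdots\equiv(c_jc_{j+1})^{i_j}d_j\cdots.$$

A site that observes both $c_j$ and $d_j$ sees the number of occurrences of $c_j$ before the first $d_j$. Hence $i_j=\lambda_j(\omega_j)$.

If $j=h$, it leaves $c_h^{\lambda_h(\omega_h)}a^ps'\equiv c_h^{i_h}a^{p'}$. Comparing lengths shows that $s'$ is a suffix of $c_h^{i_h}a^{p'}$. It has $p'-p<p'$ occurrences of $a$, so it contains no $c_h$. Hence $i_h=\lambda_h(\omega_h)$.

3) Here $\hat wa^ps'\equiv\widehat{w'}a^{p'}$ for some $s'$. If the phases before $j$ agree, cancel the common prefix that precedes $e_j(w_j)$ and $e_j(w_j')$. Erasing $c_j$ gives $w_j'=w_j$ as above. ∎

Define three languages.

- $L_0$ consists of the strings $\hat w$ for which each $w_j$ is any number of row words of phase $j$ followed by $\dashv$.
- $L_1$ consists of the strings $\hat w$ for which $w$ is a phased word and the number of letters $\#$ in some $w_j$ differs from $B$.
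- $L_2$ consists of the strings (4), over all runs $\rho$ on phased words, for which $i_h=\lambda_h(\omega)$ for some $\omega$ with $(\mathbf z,\omega)\in\Phi$. Here $\mathbf z$ is the final list of $\rho$, and $i_1,\dots,i_{h-1}$ are arbitrary.

The definition of $L_2$ does not require $\omega$ to be the weight of $\rho$. That equality will be enforced by Lemma 7.

Let $G_j$ be an NFA for $L_ja^*$ in which every state lies on an accepting path. Let $G_\varphi$ be the disjoint union of $G_0,G_1,G_2$, with acceptance ignored. For DO-ISO, let $X_S$ be the set of initial states of $G_0$. For DO-CSSO, let $X_S$ be the set of all states of $G_0$.

**Proposition 4.** For all $f$ and $\zeta>0$, the constant $B$ can be chosen so that the following holds for all sufficiently large $N$. System $G_\varphi$ can be constructed in polynomial time with at most $\zeta N$ states and no unobservable events. Under the thresholds $\kappa=\lceil N/\eta\rceil r$, each of DO-ISO and DO-CSSO holds if and only if $\varphi$ is unsatisfiable.

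*Proof.* *Size.* Before encoding, an automaton for $L_0$ stores the phase and the position in a row word, which takes $hS+O(1)$ states. An automaton for $L_1$ only counts the letters $\#$ up to $B+1$, which takes $O(1)$ states. For $L_2$, we start from $\mathcal V$.

For each pair of a state and a letter, add one path spelling the corresponding encoded string, and let it branch to the successor states only on its last event. In $\mathcal V$, this string depends only on the pair, because the weight does. The number of states grows by a factor independent of $B$.

The strings $c_1^T$ and $c_{j+1}^Td_j$ add $O(1)$ states to $G_0$ and $G_1$. In $G_2$, the factors $(c_jc_{j+1})^*d_j$ need two more states for each state of $\mathcal V$. The last factor $c_h^{i_h}$ is generated by one shared chain of $T+1$ states, entered at the positions allowed by $\mathbf z$ and $\Phi$. Altogether there are at most $AS+O(1)$ states, where $A$ does not depend on $B$.

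*Choice of $B$.* For a table $w$,

$$\ell(\hat w)=BS\sum_jv_j+O(1)=\frac{B}{B-Kf}\cdot\frac Nb\sum_jv_j+O(1).$$

By Property 3 of Lemma 5, we can choose $B$ so large that

$$\frac{B}{(B-Kf)\,b}\sum_jv_j<\frac r\eta\qquad\text{and}\qquad\frac{A}{(B-Kf)\,b}<\zeta.$$

For large $N$, system $G_\varphi$ then has at most $\zeta N$ states, and $\hat w$ is noncritical for every table $w$.

*Unsatisfiable formulas.* Every string generated by $G_0$ is a prefix of some $\hat wa^p$ with $w$ as in the definition of $L_0$. If $w$ is not a table, then $\hat w\in L_1$, so $G_1$ generates the same string.

If $w$ is a table, its assignment falsifies $\varphi$. By Lemma 6 and the first part of Lemma 7, some $u\in L_2$ satisfies $u\equiv\hat w$. Both strings are noncritical, so $P_\Upsilon(ua^p)=P_\Upsilon(\hat wa^p)$ for all $p\ge0$. The prefixes of $\hat w$ have the empty DO-projection, which $G_1$ also produces.

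Thus every DO-projection of $G_0$ is also produced by $G_1$ or $G_2$. These have no secret states, so both properties hold.

*Satisfiable formulas.* Let $w$ be a table of a satisfying assignment. Choose $p\ge1$ so that $\hat wa^p$ is a round. This round is generated by $G_0$. By the third part of Lemma 7, $G_1$ generates no equivalent string.

Suppose that $G_2$ does. By the second part of Lemma 7, the underlying run $\rho$ reads $w$ and $i_h=\lambda_h(\omega_h)$. Since $\lambda_h$ is injective, the outcome of $\rho$ lies in $\Phi$. This contradicts Lemma 6.

After the single report $\pi(\hat wa^p)$, both estimates are therefore nonempty and contain only states of $G_0$. Both properties fail. ∎

### D. The Lower Bound

**Theorem 3.** Fix an architecture and a vector $r$ of positive integers. Suppose that, for some constants $C,H'\ge0$, DO-ISO or DO-CSSO under thresholds $tr$ can be verified in time $O(2^{Cn+H't})$, even if only for systems without unobservable events. Then

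$$H'\ge\mathsf s_\infty H(r).$$

*Proof.* We may assume that $H(r)>0$. Fix $K\ge3$, $0<\eta<H(r)$, and $\zeta>0$. Given a $K$-CNF formula with $N$ variables, apply the Sparsification Lemma. Decide each of the at most $2^{\zeta N}$ resulting formulas by Proposition 4 and the assumed algorithm. The total time is $2^{(\zeta+C\zeta+H'/\eta)N}N^{O(1)}$. Hence

$$\mathsf s_K\le(C+1)\zeta+H'/\eta.$$

Letting $\zeta\to0$ and $\eta\to H(r)$ gives $\mathsf s_K\le H'/H(r)$ for every $K$. ∎

**Corollary 1.** Fix an architecture, a vector $r$ of positive integers, and either of the two opacity notions.

1. Under SETH, $H(r)$ is the infimum of all $H'\ge0$ for which verification under thresholds $tr$ is possible in time $2^{O(n)}2^{H't}$.
2. Under ETH, verification in time $2^{O(n)}$ times a polynomial in the thresholds is possible if and only if the architecture is transitive.

*Proof.* The first statement follows from Theorems 2 and 3. The second follows from Theorems 1 and 3 and Proposition 2. ∎

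**Example 3.** For the architecture of Example 2 with a common threshold $t$, both properties can be verified in time $2^{O(n)}(4+\zeta)^t$ for every fixed $\zeta>0$. Under SETH, no base below $4$ is possible in a bound of this form. For two or more sites with pairwise disjoint event sets, Proposition 2 and Theorem 3 show instead that the threshold exponent in (1) is already optimal under SETH.

## V. Conclusions

We have shown that, for a fixed architecture, the cost of opacity verification in the thresholds is governed by the traces that commute with a common event. These can be exponentially fewer than the reports stored in the CSS structure. Their growth rate $H(r)$ is approached by our algorithm and, under SETH, cannot be improved by any algorithm with a $2^{O(n)}$ dependence on the system. For transitive architectures, the factor $2^n$ is kept and the dependence on the thresholds is polynomial.

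The best trade-off between the constants $C$ and $\zeta$ in Theorem 2 remains open. It would also be useful to find the corresponding exponent for synchronization strategies that depend on the recorded events rather than on their number.
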